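\documentclass[pra,amsmath,amssymb,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathrm{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{restated}{Theorem 1}

\begin{document}

\title{Asynchronous One-Bit Walks Simulate Neural Stochastic Differential Equations in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a stochastic differential equation (SDE) with additive noise, whose drift is a neural network with one hidden layer and analytic activations, can be simulated for the price of polylogarithmically many forward passes. The error is measured in total variation on the whole $d$-dimensional state. The weights may be dense and need only have bounded spectral norm. No gradient structure or regularity in time is required. In our scheme each neuron fires at its own random times and emits a single bit, and the noise this creates is subtracted in advance from the Gaussian noise of the simulation. The running time is optimal up to logarithmic factors. In contrast, we prove that every integrator that evaluates the drift as a whole needs polynomially many passes in $d$. We also prove that the speedup cannot extend, in this generality, to two hidden layers.
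\end{abstract}

\maketitle

\section{Introduction}

Many large stochastic differential equations (SDEs) have a drift built from linear maps and elementwise non-linearities. Examples include noisy recurrent networks~\cite{scs}, Langevin dynamics for regression models and score-based generative models~\cite{song}. One evaluation of such a drift, a \emph{forward pass}, touches every weight. The cost of a simulation is essentially the number of passes.

This number grows with both the dimension $d$ and the accuracy. The standard bound for Euler--Maruyama is $O(d/\epsilon^2)$ passes for total variation error $\epsilon$. Recent rejection samplers make the dependence on $\epsilon$ logarithmic for Langevin and score-based diffusions, but keep a power of $d$~\cite{ccrz,settling}.

Duffield et al.~\cite{lrw} proposed a different route. Their lattice random walk (LRW) reduces each increment to one or two random bits, in the hope that a stochastic computer~\cite{gaines} can produce those bits far more cheaply than an accurate drift. They proved weak order one, gave a cheap protocol for linear drifts, and left open whether there is a speedup for non-linear networks. The difficulty is that crude arithmetic is noisy, and a non-linearity turns noise into bias.

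We prove such a speedup for networks with one hidden layer, which includes recurrent networks with arbitrary connectivity. The scheme has the following properties.
\begin{itemize}
\item \textbf{Nearly linear time.} For bounded spectral norms and a bounded horizon, the entire simulation costs as much as $O(\log^5(S/\epsilon))$ forward passes, where $S$ is the size of the network (Theorem~\ref{thm:main}).
\item \textbf{One bit per firing.} Each neuron contributes only polylogarithmically many stochastic bits.
\item \textbf{A provable separation.} Any method that evaluates the whole drift at once needs $\Omega(d^{1/2})$ passes on the same class. At finite precision it needs $\Omega(d^{1/4}/\log d)$ even for time-independent drifts (Theorem~\ref{thm:blackbox}).
\item \textbf{Polylogarithmic parallel time}, with nearly linear work (Theorem~\ref{thm:parallel}).
\end{itemize}
The restriction on depth is needed in this generality: with two hidden layers, $d^{3/2-o(1)}$ neuron evaluations can be necessary in place of $d^{1+o(1)}$ (Theorem~\ref{thm:depth}).

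Section~\ref{sec:walk} defines the scheme and states its accuracy, and Section~\ref{sec:related} covers earlier work. Section~\ref{sec:advantages} compares it with conventional integrators and Section~\ref{sec:examples} gives examples. Section~\ref{sec:discussion} treats depth and other limitations. The proofs are in the appendices.

\section{Asynchronous One-Bit Walk}\label{sec:walk}

We consider the SDE
\begin{equation}\label{eq:sde}
dx=f(x,t)\,dt+dw,\qquad f(x,t)=\sum_{j=1}^m v_j\,\phi_j(W_jx,t),\qquad t\in[0,T],
\end{equation}
with a given starting point and a standard Brownian motion $w$ in $\R^d$. \emph{Unit} $j$ has input weights $W_j\in\R^{q_j\times d}$, output weights $v_j\in\R^d$ and a scalar activation $\phi_j$. An ordinary neuron has $q_j=1$, and its bias is part of $\phi_j$. Let $V$ be the matrix with columns $v_j$ and let $W$ be the vertical stack of the $W_j$. With $\|\cdot\|$ the spectral norm and $\mathrm{nnz}$ the number of stored entries, put
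\begin{equation*}
S=d+\sum_jq_j+\mathrm{nnz}(V)+\mathrm{nnz}(W),\qquad \Lambda=\|V\|^2+\|V\|\|W\|.
\end{equation*}
A forward pass takes $\Theta(S)$ operations and one evaluation of each unit. Any known upper bound may be used in place of $\Lambda$.

\begin{assumption}\label{ass}
Each $\phi_j$ is a Borel function on $\{z\in\mathbb C^{q_j}:|\mathrm{Im}\,z|_\infty<1\}\times[0,T]$. It is holomorphic in $z$, real for real $z$, and satisfies $|\phi_j|\le1$.
\end{assumption}

Other strip widths and bounds are absorbed by rescaling $W$ and $V$. Unbounded activations are treated in Section~\ref{sec:local}. We work in real arithmetic, with unit cost for uniform and Gaussian draws, elementary functions and the Gaussian distribution function. Units may be evaluated at complex points, and these evaluations are counted separately.

Given an accuracy $\epsilon\in(0,1)$ and a large absolute constant $C_0$, set
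\begin{equation}\label{eq:params}
\ell=\Big\lceil C_0\log\frac{2S(1+T\Lambda)}{\epsilon}\Big\rceil,\qquad K=\sqrt{8\ell},\qquad N=\lceil400\,\ell^3(1+T\Lambda)\rceil,\qquad h=T/N.
\end{equation}
Let $\bar\phi_j(z,t)$ be $\mathrm{Re}\,\phi_j(z,t)$ clipped to $[-1,1]$ if $|\mathrm{Im}\,z|_\infty\le1/2$, and $0$ otherwise.

The scheme crosses $N$ windows of length $h$, using fresh randomness in each. We describe one window, with initial state $x$ and with time measured from its start.

\begin{enumerate}
\item \textbf{Schedule.} Starting from time $0$, each unit repeatedly picks its next firing time uniformly between its last one and $h$. It keeps the times below $h(1-e^{-\ell})$. If some unit reaches $3\ell$ firings, all firings are cancelled. List the firings as $(t_k,j_k)$ with $t_1<\dots<t_n$, and put $s_k=K(h-t_k)$.

\item \textbf{Compensated noise.} Let $G$ be the matrix with $n$ columns and with block rows $r=0,1,\dots,n$ given by
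\begin{equation}\label{eq:G}
G_{0k}=\frac{s_kv_{j_k}}{\sqrt h},\qquad G_{rk}=Ks_k\Big(\mathbf 1_{k<r}-\frac{t_r}{h}\Big)W_{j_r}v_{j_k}\quad(r\ge1).
\end{equation}
Obtain $\zeta=(\zeta_0,\dots,\zeta_n)$ by applying $p_\ell(GG^\top)$ to a standard Gaussian vector, where $p_\ell$ is the degree-$\ell$ Taylor polynomial of $\sqrt{1-z}$ at $0$. The matrix $G$ is never formed. Put $\tilde w(t)=\beta(t)+t\zeta_0/\sqrt h$, where $\beta$ is an independent Brownian bridge from $0$ to $0$ on $[0,h]$.

\item \textbf{Walk.} For $k=1,\dots,n$, draw $\eta_k\sim\Nor(0,I)$ and compute
\begin{equation}\label{eq:read}
y_k=W_{j_k}\Big(x+\tilde w(t_k)+\sum_{r<k}s_ru_rv_{j_r}\Big)+\frac{\zeta_k}{K},\qquad b_k=\bar\phi_{j_k}\Big(y_k+\frac{\mathrm i\eta_k}{K},\,t_k\Big).
\end{equation}
Draw $a_k$, the absolute value of a standard Gaussian, and set $u_k=\pm a_k$ with probabilities
\begin{equation}\label{eq:p}
p_\pm=\tfrac12\Big(1\pm\frac{a_kb_k}{K}\mathbf 1_{a_k\le K/2}\Big).
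\end{equation}

\item \textbf{Output} the new state $x^+=x+\tilde w(h)+\sum_ks_ku_kv_{j_k}$.
\end{enumerate}

The binary LRW of~\cite{lrw} moves by $\pm\delta_x$ with probabilities $\frac12(1\pm\delta_xf/\sigma^2)$. Apart from the cutoff, \eqref{eq:p} is that rule, with a random stepsize $\delta_x=s_ka_k$ and with $\sigma^2=K^2(h-t_k)$. The times, magnitudes and noise are independent of the state. Only the signs depend on it.

\subsection{Total Variation Accuracy}

\begin{theorem}[Simulation in nearly linear time]\label{thm:main}
Under Assumption~\ref{ass}, the joint law of the $N$ outputs is within total variation distance $\epsilon$ of the law of $(x(h),x(2h),\dots,x(T))$ under \eqref{eq:sde}. Every run uses
\[
O\big(S\,(1+T\Lambda)\,\ell^5\big)
\]
operations and evaluates each unit $O((1+T\Lambda)\ell^4)$ times. The implied constants are absolute.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
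\end{proof}

The dependence on $S$ is optimal up to logarithms. In a dense network a single unknown weight can move the law of $x(1)$ by a constant in total variation. For small fixed $\epsilon$, any method must therefore read a constant fraction of the weights.

\subsection{Why the Dimension Drops Out}

Let $\gamma$ be the standard Gaussian density. Ignoring the cutoff, $u_k$ has density $\gamma-(b_k/K)\gamma'$. A firing therefore acts on test functions as a Gaussian blur along $v_{j_k}$, composed with the operator
\[
I+(h-t_k)\,b_k\,v_{j_k}\cdot\nabla .
\]
There are no higher-order terms. Each unit fires as a Poisson process of intensity $1/(h-t)$, and the Poisson average of a product of such operators is exactly the time-ordered exponential of the drift. The blur is thus the only substantial error.

The blur is Gaussian, and its covariance is known as soon as the schedule is drawn. It can be subtracted from other Gaussian noise, provided there is enough of it in every direction. At the output this noise comes from the Brownian motion. At the inputs of the units it comes from a dither, which is harmless because an analytic function is unchanged on average by circular complex noise.

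In these coordinates the blur has covariance $GG^\top$, so the subtraction is possible when $\|G\|\le1$. This is a condition on a spectral norm. Bounding the error of each unit and summing would give a Frobenius norm, and with it a power of $d$.

\subsection{Unbounded and Non-Lipschitz Units}\label{sec:local}

Analyticity and boundedness are needed only where the solution goes.

\begin{theorem}[Localisation]\label{thm:local}
Let the $\phi_j$ be Borel on $\mathbb C^{q_j}\times[0,T]$ and real at real arguments, and let $\mathcal D\subset\R^d\times[0,T]$ be relatively open. Suppose that for $(x,t)\in\mathcal D$, each $\phi_j(\cdot,t)$ is holomorphic and bounded by $1$ on the polydisc $|z-W_jx|_\infty<1$. If a solution of \eqref{eq:sde} stays in $\mathcal D$ with probability at least $1-\delta$, then the conclusion of Theorem~\ref{thm:main} holds for that solution with error $\epsilon+\delta$.
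\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}. The scheme does not need to know $\mathcal D$.
\end{proof}

\subsection{Damping and Other Noise Levels}\label{sec:damping}

Suppose a term $-\mu x$ with $\mu>0$ is added to the drift. On an interval of length at most $1/\mu$, put $z=e^{\mu t}x$ and use the clock $(e^{2\mu t}-1)/(2\mu)$. Then $z$ solves \eqref{eq:sde} with units $e^{-\mu t}\phi_j(e^{-\mu t}\,\cdot\,,t)$, which again satisfy Assumption~\ref{ass}. So Theorem~\ref{thm:main} holds for the law of $x(T)$, with $\Lambda+\mu$ in place of $\Lambda$.

A constant invertible diagonal diffusion matrix $\sigma$ is handled by passing to $\sigma^{-1}V$ and $W\sigma$. A scalar noise level $\sigma(t)>0$ is handled by the clock $\int\sigma^2dt$.

\section{Related Work}\label{sec:related}

Placing the drift in the bias of a sign comes from the LRW~\cite{lrw} and from the skew-symmetric scheme of Iguchi et al.~\cite{skew}. Mensch et al.~\cite{sglrw} combine the LRW with stochastic gradients. These are first-order schemes in which all coordinates move together. The multiplexer protocol in~\cite{lrw} is for linear drifts, and its stepsize is limited by the absolute row sums of the weights.

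Random expansions of a semigroup over Poisson times underlie the unbiased estimators of~\cite{wagner,bally,htt}. Those methods return signed weights rather than samples. Rejection methods do return samples~\cite{beskos}. Blanchet, Jin and Liu~\cite{bjl} achieve finite expected cost for multivariate elliptic diffusions, with constants that depend on $d$. Chen et al.~\cite{ccrz} sample through the underdamped Langevin diffusion with about $d^{1/3}$ gradients, or $d^{1/5}$ under a third-derivative condition. For diffusion models with a black-box score, the query complexity is $\sqrt d$ up to logarithms~\cite{xun,settling}.

Weaker dependence on $d$ is known for \emph{equilibrium} laws of \emph{gradient} drifts. The closest result is that of Lee, Song and Vempala~\cite{lsv}, for strongly convex potentials built from analytic functions of the coordinates of $Ax$. They need polylogarithmically many passes when $\|AA^\top\|_{\infty\to\infty}$ is bounded. For a typical dense square matrix, that norm exceeds the spectral norm by a factor of order $\sqrt d$. For well-conditioned log-concave targets at fixed accuracy, $d^{o(1)}$ gradient queries suffice if other computation is free~\cite{openai}. Neither result gives the transition law of a non-gradient SDE. Jacot~\cite{jacot} also compares the cost of an SDE with that of one drift evaluation, using a hierarchy of approximate drifts at a cost polynomial in $1/\epsilon$.

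Two further ingredients have precedents. Subtracting the covariance of a stochastic gradient from the injected noise is used in~\cite{ahn,vzt,das}, where it reduces the bias but does not remove it. Here the noise being subtracted is exactly Gaussian, and it is subtracted jointly across a whole window. Cancelling real Gaussian noise with imaginary noise is due to Stefanski~\cite{stefanski}. To our knowledge the scheme, and a nearly linear running time for \eqref{eq:sde}, are new.

\section{Advantages of the Asynchronous Walk}\label{sec:advantages}

\subsection{Stochastic Computing}

The value $b_k$ never has to be represented accurately. When $a_k\le K/2$, the sign in \eqref{eq:p} can be taken to be a stochastic $\pm1$ bit of mean $b_k$ with probability $a_k/K$, and a fair bit otherwise. A non-linear unit thus emits at most one bit per firing, and no bitstream is averaged. If the mean of each bit is wrong by at most $\delta$, a coupling shows that the total variation error grows by at most $\delta$ times the maximal number of firings.

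\subsection{Separation from Whole-Drift Integrators}

Call an algorithm \emph{whole-drift} if it learns about $f$ only by evaluating the vector $f(x,t)$ at points that it chooses, possibly adaptively and at random. This covers Euler--Maruyama, the synchronous LRW, and stochastic Runge--Kutta methods of any order with any stepsize control.

\begin{theorem}[Lower bounds for whole-drift algorithms]\label{thm:blackbox}
Consider drifts satisfying Assumption~\ref{ass} with $q_j=1$, $m\le2d$ and $\|V\|,\|W\|\le1$. Suppose a whole-drift algorithm makes at most $M$ evaluations and samples $x(1)$, given $x(0)=0$, to total variation error $1/10$.
\begin{enumerate}
\item[(a)] If it succeeds for all such drifts, then $M=\Omega(d^{1/2})$.
\item[(b)] If it succeeds for all such time-independent drifts when each evaluation may be in error by $d^{-C}$, for a fixed $C$, then $M=\Omega(d^{1/4}/\log d)$.
\end{enumerate}
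\end{theorem}
\begin{proof}
See Appendix~\ref{app:blackbox}.
\end{proof}

The hard instances hide a short burst of drift, in the spirit of~\cite{xun}. A synchronous method inspects $M$ points of the trajectory. The asynchronous walk spreads the effort of a few passes over more than $m$ different times. Table~\ref{tab} summarises the comparison.

\begin{table}[h]
\centering
\begin{tabular}{llc}
\hline
\textbf{Method} & \textbf{Drift} & \textbf{Cost in forward passes}\\
\hline
Euler--Maruyama & time-independent & $O(d/\epsilon^2)$\\
Any whole-drift method, finite precision & time-independent & $\Omega(d^{1/4}/\log d)$\\
Any whole-drift method & time-dependent & $\Omega(d^{1/2})$\\
\hline
\textbf{Asynchronous one-bit walk} & time-dependent & $O(\log^5(d/\epsilon))$\\
\hline
\end{tabular}
\caption{\textbf{Cost of total variation error $\epsilon\le1/10$} for $O(d)$ neurons and bounded $T$, $\|V\|$, $\|W\|$. The first row is the usual bound from Girsanov's theorem.}\label{tab}
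\end{table}

\subsection{Parallel Time}

The walk is defined one firing at a time, but it need not be computed that way.

\begin{theorem}[Parallel implementation]\label{thm:parallel}
Under Assumption~\ref{ass}, the accuracy of Theorem~\ref{thm:main} can be achieved with work $S(1+T\Lambda)\ell^{O(1)}$ and parallel span $(1+T\Lambda)\ell^{O(1)}$, counting an evaluation of a unit as one operation.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:parallel}. This version uses the values $b_k$ rather than single bits.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Recurrent Networks}

Consider
\[
dx=\big(-x+V\tanh(Wx+c(t))\big)\,dt+dw,
\]
with $d\times d$ weights and any measurable input $c(t)$. Since $|\tanh z|\le1$ for $|\mathrm{Im}\,z|\le\pi/4$, Assumption~\ref{ass} holds with input weights $4W/\pi$. For bounded $\|V\|$ and $\|W\|$, Section~\ref{sec:damping} gives a sample of $x(T)$ in time $d^2(1+T)$ up to logarithms.

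This includes the noisy rate form of the random network of~\cite{scs}, where $V=I$ and $W$ has independent $\Nor(0,g^2/d)$ entries. Its spectral norm is about $2g$, although its absolute row sums are of order $g\sqrt d$. The cost is nearly linear in $T$ even when the dynamics are chaotic. The drift is not a gradient and no stationary density is available, so a Metropolis correction is not an option.

\subsection{Shallow Score Networks}

Take the drift $V\,\mathrm{SiLU}(Wx+c(t))$, where $c$ is continuous and $\mathrm{SiLU}(z)=z/(1+e^{-z})$. For $|\mathrm{Im}\,z|\le1$ we have $|\mathrm{SiLU}(z)|\le|z|$. Suppose that, with probability $1-\delta$, all pre-activations stay in $(-B,B)$. Then Theorem~\ref{thm:local} applies with output weights $(B+1)V$, and the cost is
\[
1+T\big((B+1)^2\|V\|^2+(B+1)\|V\|\|W\|\big)
\]
passes up to logarithms. Gated units are covered by taking $q_j=2$. More generally, a unit may be any analytic subnetwork of a few linear measurements of the state.

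\section{Discussion}\label{sec:discussion}

For a network with one hidden layer, simulating the SDE is barely harder than evaluating its drift. The gain comes from letting neurons fire at different times, and from paying for their quantisation noise out of Gaussian noise that can be spared.

\subsection{Limitations}

The main restriction is depth. Theorem~\ref{thm:main} uses $d^{1+o(1)}$ unit evaluations for $d$ neurons, however they depend on time. A second dense hidden layer makes this impossible.

\begin{theorem}[Two hidden layers]\label{thm:depth}
Fix $\alpha>0$, and let $d$ be a sufficiently large power of two. There are known $d\times d$ matrices $V,H,W$ of spectral norm at most $1$ with the following property. Consider the drifts
\[
f(x,t)=V\cos\big(H\phi(Wx,t)\big),
\]
where $\phi$ consists of $d$ unknown scalar units satisfying Assumption~\ref{ass}. Any algorithm that samples $x(1)$, given $x(0)=0$, to total variation error $1/10$ for all of them must make at least $d^{3/2-\alpha}$ evaluations of individual units in the worst case.
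\end{theorem}
\begin{proof}
See Appendix~\ref{app:depth}.
\end{proof}

The instances in this proof vary rapidly in time, so it does not rule out a speedup for deep networks that vary slowly. Both of our lower bound theorems count evaluations rather than arithmetic operations.

The scheme also gives up two features of the LRW: it uses Gaussian draws, and its state is not on a lattice. The products with $V$ and $W$ use ordinary arithmetic. Kinks such as ReLU and state-dependent diffusion are not covered. We have not optimised the constants or the powers of $\ell$, and we report no experiments, so we make no claim about speed at present model sizes.

\subsection{Future Work}

The most important open case is that of deep networks with slowly varying coefficients. It would also be useful to know whether the Brownian motion can replace the dither at the inputs of the units, since that could remove the need for analyticity.

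\begin{thebibliography}{99}
\bibitem{scs} H. Sompolinsky, A. Crisanti and H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. \textbf{61}, 259 (1988).
\bibitem{song} Y. Song et al., Score-based generative modeling through stochastic differential equations, ICLR (2021).
\bibitem{ccrz} F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang, Exact simulation of diffusions and improved algorithms for log-concave sampling, arXiv:2608.05022.
\bibitem{settling} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang, Settling the query complexity of diffusion model sampling, arXiv:2612.31494.
\bibitem{lrw} S. Duffield, M. Aifer, D. Melanson, Z. Belateche and P. J. Coles, Lattice random walk discretisations of stochastic differential equations, arXiv:2508.20883.
\bibitem{gaines} B. R. Gaines, Stochastic computing, AFIPS Spring Joint Computer Conference (1967).
\bibitem{skew} Y. Iguchi, S. Livingstone, N. N\"usken, G. Vasdekis and R.-Y. Zhang, Skew-symmetric schemes for stochastic differential equations with non-Lipschitz drift: an unadjusted Barker algorithm, arXiv:2405.14373.
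\bibitem{sglrw} Z. Mensch et al., Robust stochastic gradient posterior sampling with lattice based discretisation, arXiv:2602.15925.
\bibitem{wagner} W. Wagner, Unbiased Monte Carlo evaluation of certain functional integrals, J. Comput. Phys. \textbf{71} (1987).
\bibitem{bally} V. Bally and A. Kohatsu-Higa, A probabilistic interpretation of the parametrix method, Ann. Appl. Probab. \textbf{25} (2015).
\bibitem{htt} P. Henry-Labord\`ere, X. Tan and N. Touzi, Unbiased simulation of stochastic differential equations, Ann. Appl. Probab. \textbf{27} (2017).
\bibitem{beskos} A. Beskos and G. O. Roberts, Exact simulation of diffusions, Ann. Appl. Probab. \textbf{15} (2005).
\bibitem{bjl} J. Blanchet, J. Jin and H. Liu, Exact simulation of multivariate diffusions and bridges, arXiv:2610.11330.
\bibitem{xun} Z. Xun and E. Price, Query lower bounds for diffusion sampling, arXiv:2604.10857.
\bibitem{lsv} Y. T. Lee, Z. Song and S. S. Vempala, Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities, arXiv:1812.06243.
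\bibitem{openai} OpenAI, Subpolynomial query complexity for well-conditioned log-concave sampling, preprint, github.com/openai/math (2026).
\bibitem{jacot} A. Jacot, Polynomial speedup in diffusion models with the multilevel Euler--Maruyama method, preprint (2026).
\bibitem{ahn} S. Ahn, A. Korattikara and M. Welling, Bayesian posterior sampling via stochastic gradient Fisher scoring, ICML (2012).
\bibitem{vzt} S. J. Vollmer, K. C. Zygalakis and Y. W. Teh, Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics, J. Mach. Learn. Res. \textbf{17} (2016).
\bibitem{das} A. Das, D. Nagaraj and A. Raj, Utilising the CLT structure in stochastic gradient based sampling, COLT (2023).
\bibitem{stefanski} L. A. Stefanski, Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models, Commun. Stat. Theory Methods \textbf{18} (1989).
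\bibitem{kp} S. Kwapie\'n and A. Pe{\l}czy\'nski, The main triangle projection in matrix spaces and its applications, Studia Math. \textbf{34} (1970).
\bibitem{aa} S. Aaronson and A. Ambainis, Forrelation: a problem that optimally separates quantum from classical computing, SIAM J. Comput. \textbf{47} (2018).
\end{thebibliography}

\appendix

\section{Total Variation Accuracy}\label{app:main}

We prove Theorems~\ref{thm:main} and~\ref{thm:local} together. Under Assumption~\ref{ass}, take $\mathcal D=\R^d\times[0,T]$ and $\delta=0$.

\begin{restated}
The joint law of the $N$ outputs is within total variation distance $\epsilon$ of the law of $(x(h),\dots,x(T))$. Every run uses $O(S(1+T\Lambda)\ell^5)$ operations and evaluates each unit $O((1+T\Lambda)\ell^4)$ times.
\end{restated}

We first smooth the units, then compute the law of the walk for a fixed schedule, and finally average over schedules. For $C_0$ large, \eqref{eq:params} gives
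\begin{equation}\label{eq:small}
h\Lambda\le\frac1{400\ell^3},\qquad\lceil\log_2(3m\ell)\rceil+1\le\ell,\qquad6m\ell e^{-\ell}\le1.
\end{equation}
Write $Q_t\varphi(x)=\E\varphi(x+w(t))$ for the heat semigroup. Test functions $\varphi$ are Borel with $|\varphi|\le1$.

\paragraph{Smoothing the units.}
With $\xi,\eta$ independent standard Gaussian vectors in $\R^{q_j}$, define
\[
\tilde\phi_j(z,t)=\E\,\bar\phi_j\big(z+(\xi+\mathrm i\eta)/K,\,t\big),\qquad\tilde f(x,t)=\sum_jv_j\tilde\phi_j(W_jx,t).
\]
Each $\tilde\phi_j$ is a Gaussian smoothing of a function bounded by $1$. So $|\tilde\phi_j|\le1$, and each of its $z$-derivatives is bounded uniformly in $(z,t)$.

Let $(x,t)\in\mathcal D$ and $z=W_jx$. Except with probability $q_je^{-K^2/8}=q_je^{-\ell}$, every coordinate of $(\xi+\mathrm i\eta)/K$ has modulus at most $1/2$. On that event $\bar\phi_j=\mathrm{Re}\,\phi_j$. Conditionally on it, the coordinates are independent and rotation invariant, so the mean value property gives the conditional mean $\phi_j(z,t)$. Hence $|\tilde\phi_j-\phi_j|\le2q_je^{-\ell}$ at this point, and $|\tilde f-f|\le2S\|V\|e^{-\ell}$ on $\mathcal D$.

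We use a standard consequence of Girsanov's theorem and Pinsker's inequality. Suppose a process with unit noise has a drift that differs from $\tilde f$ by at most $c$ on an interval of length $t$, and equals $\tilde f$ otherwise. Then its path law is within $c\sqrt t/2$ in total variation of that of the SDE with drift $\tilde f$ and the same start.

Apply this to the process that follows \eqref{eq:sde} until it leaves $\mathcal D$ and follows $\tilde f$ afterwards. It shows that replacing $f$ by $\tilde f$ changes the path law by at most
\begin{equation}\label{eq:smooth}
\delta+S\sqrt{T\Lambda}\,e^{-\ell}\le\delta+\epsilon/2 .
\end{equation}
From now on $P_{r,t}$ denotes the transition operator of the SDE with drift $\tilde f$.

\paragraph{A fixed schedule.}
Define
\[
A_{j,t}g(x)=\tilde\phi_j(W_jx,t)\,v_j\cdot\nabla g(x),\qquad R_{j,t}=I+(h-t)A_{j,t}.
\]
These operators preserve $C_b^\infty$, the smooth functions that are bounded together with all their derivatives. For a schedule $0\le t_1<\dots<t_n<h$, put
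\[
\Gamma=Q_{t_1}R_{j_1,t_1}Q_{t_2-t_1}R_{j_2,t_2}\cdots R_{j_n,t_n}Q_{h-t_n},
\]
with $\Gamma=Q_h$ if $n=0$. The \emph{ideal walk} is steps 2--4 with $\zeta$ drawn exactly from $\Nor(0,I-GG^\top)$.

\begin{lemma}\label{lem}
Suppose that \eqref{eq:small} holds and no unit appears more than $3\ell$ times in the schedule. Then $\|G\|\le1/2$, and the output of the ideal walk satisfies
\[
|\Gamma\varphi(x)-\E\varphi(x^+)|\le6m\ell e^{-\ell}.
\]
In particular $|\Gamma\varphi|\le2$.
\end{lemma}

\begin{proof}
\emph{The norm of $G$.} Let $\mathbf V$ have columns $v_{j_k}$ and let $\mathbf W$ stack the $W_{j_k}$. Then $\|\mathbf V\|\le\sqrt{3\ell}\,\|V\|$ and $\|\mathbf W\|\le\sqrt{3\ell}\,\|W\|$.

Taking the strictly lower triangular part of an $n\times n$ block matrix increases its norm by a factor of at most $\lceil\log_2n\rceil$~\cite{kp}. Indeed, group the pairs $k<r$ by the leading binary digit in which $k-1$ and $r-1$ differ. Each group is a direct sum of submatrices with disjoint rows and columns.

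Since $s_k\le Kh$, the two parts of \eqref{eq:G} give
\[
\|G\|\le K\sqrt h\,\|\mathbf V\|+K^2h\,\ell\,\|\mathbf W\|\|\mathbf V\|\le\sqrt{24h}\,\ell\,\|V\|+24h\ell^3\|V\|\|W\|\le\tfrac12 .
\]

\emph{A reference measure.} Under $\E_0$, let $u\sim\Nor(0,I_n)$ be independent of $(\zeta,\beta,\eta)$, and define $y_k$, $b_k$ and $x^+$ by the formulas of the scheme. Then $\xi=\zeta+Gu$ is a standard Gaussian vector independent of $(\beta,\eta)$. So $w(t)=\beta(t)+t\xi_0/\sqrt h$ is a Brownian motion independent of $\xi_1,\dots,\xi_n$. Substituting \eqref{eq:G} in \eqref{eq:read} and in the output gives
\begin{equation}\label{eq:white}
y_r=W_{j_r}\big(x+w(t_r)\big)+\xi_r/K,\qquad x^+=x+w(h).
\end{equation}
Moreover, replacing $\xi$ by $\xi+G\theta$ adds $\sum_{k<r}s_k\theta_kW_{j_r}v_{j_k}$ to $y_r$ and adds $\sum_ks_k\theta_kv_{j_k}$ to $x^+$.

\emph{An exact identity.} We claim that
\begin{equation}\label{eq:identity}
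\E_0\Big[\varphi(x^+)\prod_{k=1}^n\Big(1+\frac{b_ku_k}{K}\Big)\Big]=\Gamma\varphi(x).
\end{equation}
Fix $J\subset\{1,\dots,n\}$. By \eqref{eq:white}, $\varphi(x^+)\prod_{k\in J}b_k$ is a bounded function $F(\xi,\beta,\eta)$. Shifting the Gaussian vector $u$ gives
\[
\E_0F(\xi+G\theta,\beta,\eta)=\E_0\big[F(\xi,\beta,\eta)\,e^{\theta\cdot u-|\theta|^2/2}\big].
\]
Differentiate once in each $\theta_k$ with $k\in J$, at $\theta=0$. The right side becomes $\E_0[F\prod_{k\in J}u_k]$.

On the left side, integrating out $(\xi_k,\eta_k)$ turns $\bar\phi_{j_k}$ into $\tilde\phi_{j_k}$ for each $k\in J$. By the Markov property of $w$, the left side equals
\[
Q_{t_1}M_1T_1Q_{t_2-t_1}\cdots M_nT_nQ_{h-t_n}\varphi(x).
\]
Here $T_kg(x)=g(x+s_k\theta_kv_{j_k})$, and $M_k$ is multiplication by $\tilde\phi_{j_k}(W_{j_k}x,t_k)$ for $k\in J$ and the identity otherwise. Since $Q_{h-t_n}\varphi\in C_b^\infty$, we may differentiate this product. Doing so replaces $M_kT_k$ by $s_kA_{j_k,t_k}$ for $k\in J$ and by $I$ for $k\notin J$. Divide by $K^{|J|}$, use $s_k/K=h-t_k$, and sum over $J$. This proves \eqref{eq:identity}.

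\emph{The cutoff.} Put $\rho_k=1+b_ku_k\mathbf 1_{|u_k|\le K/2}/K\ge0$. By \eqref{eq:read}, $b_k$ depends only on $\zeta,\beta,\eta$ and $u_1,\dots,u_{k-1}$. So by \eqref{eq:p}, the ideal walk has density $\prod_k\rho_k$ with respect to the reference measure.

The $k$th factor in \eqref{eq:identity} differs from $\rho_k$ by at most $e_k=|u_k|\mathbf 1_{|u_k|>K/2}/K$, and $\E_0e_k=2\gamma(K/2)/K\le e^{-\ell}$. Integrating out $u_n,\dots,u_1$ in turn,
\[
|\Gamma\varphi(x)-\E\varphi(x^+)|\le\E_0\Big[\prod_k(\rho_k+e_k)-\prod_k\rho_k\Big]\le(1+e^{-\ell})^n-1\le6m\ell e^{-\ell},
\]
where we used $n\le3m\ell$ and \eqref{eq:small}.
\end{proof}

\paragraph{Averaging over schedules.}
Let $\varrho=he^{-\ell}$ and $h_-=h-\varrho$. Before any cancellation, the firing times of the units are independent Poisson processes on $[0,h_-]$ with intensity $\lambda(t)=1/(h-t)$. Each unit fires a $\mathrm{Poisson}(\ell)$ number of times. Call the schedule \emph{bad} if some unit fires at least $3\ell$ times. By the Chernoff bound this has probability at most $me^{-\ell}$.

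Put $\pi(r,t)=\exp(-m\int_r^t\lambda)$. For $g\in C_b^\infty$ and $t\le h_-$, It\^o's formula shows that $r\mapsto\pi(r,t)P_{0,r}Q_{t-r}g$ is absolutely continuous, with derivative
\[
\pi(r,t)P_{0,r}\Big(m\lambda(r)+\sum_jA_{j,r}\Big)Q_{t-r}g .
\]
Integrating over $[0,t]$ gives
\begin{equation}\label{eq:renewal}
P_{0,t}g=\pi(0,t)Q_tg+\sum_{j=1}^m\int_0^t\pi(r,t)\lambda(r)\,P_{0,r}R_{j,r}Q_{t-r}g\,dr .
\end{equation}
Here $\pi(0,t)$ is the probability that there is no firing before $t$. Likewise $\pi(r,t)\lambda(r)\,dr$ is the probability that the last firing before $t$ is by unit $j$ in $dr$.

Apply \eqref{eq:renewal} with $t=h_-$ and $g=Q_\varrho\varphi$, then apply it to $P_{0,r}$ inside the integral, and so on. Each application reveals one more firing, going backwards in time. Stop when no firing remains, or when some unit has been revealed $3\ell$ times. In the second case, call the time of the last revealed firing $\tau$. There are at most $3m\ell$ applications and all integrands are bounded, so
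\begin{equation}\label{eq:stopped}
P_{0,h_-}Q_\varrho\varphi=\E\big[\mathbf 1_{\text{not bad}}\,\Gamma\varphi\big]+\E\big[\mathbf 1_{\text{bad}}\,P_{0,\tau}\Gamma^\tau\varphi\big].
\end{equation}
Here $\Gamma^\tau$ is the product associated with the revealed firings on the window $[\tau,h]$.

That window has length at most $h$, and no unit appears in it more than $3\ell$ times. The coefficients $h-t_k$ depend only on the time remaining. So Lemma~\ref{lem} applies to it and gives $|\Gamma^\tau\varphi|\le2$. Since $P_{0,\tau}$ is a Markov operator, the last term of \eqref{eq:stopped} is at most $2me^{-\ell}$ in absolute value.

\paragraph{Error in one window.}
By \eqref{eq:stopped} and Lemma~\ref{lem}, the ideal walk with a random schedule satisfies
\[
|P_{0,h_-}Q_\varrho\varphi(x)-\E\varphi(x^+)|\le6m\ell e^{-\ell}+3me^{-\ell}.
\]
Two errors remain.

First, $P_{0,h_-}Q_\varrho$ omits the drift for a time $\varrho$. As $|\tilde f|\le\|V\|\sqrt m$, this costs at most $\|V\|\sqrt{m\varrho}/2\le\sqrt m\,e^{-\ell/2}$ in total variation.

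Second, the actual $\zeta$ has covariance $p_\ell(GG^\top)^2$. The spectrum of $GG^\top$ lies in $[0,1/4]$, where $|p_\ell(z)-\sqrt{1-z}|\le4^{-\ell}$. In an eigenbasis of $GG^\top$, the actual and ideal laws of $\zeta$ are product measures that differ in at most $n$ factors. Their distance is therefore $O(n4^{-\ell})$.

Thus, uniformly in $x$, the kernel of one window is within $O(m\ell e^{-\ell/2})$ of $P_{0,h}$ in total variation.

\paragraph{Global error.}
Coupling the windows one after another bounds the distance between the joint laws by
\[
O(Nm\ell e^{-\ell/2})=O\big(S(1+T\Lambda)\,\ell^4e^{-\ell/2}\big).
\]
This is at most $\epsilon/2$ when $C_0$ is large. Adding \eqref{eq:smooth} gives the total error $\epsilon+\delta$.

\paragraph{Cost.}
A window has at most $3\ell$ firings per unit, and sorting them takes $O(m\ell^2)$ operations.

To multiply a vector $\theta$ by $G$, first compute $\sum_ks_k\theta_kv_{j_k}$. Then sweep through the firings, keeping the partial sum in an array of length $d$. Firing $k$ touches only the stored entries of $W_{j_k}$ and $v_{j_k}$, so the product takes $O(S\ell)$ operations. A backward sweep multiplies by $G^\top$ at the same cost. Step 2 needs $2\ell$ such products.

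Step 3 is one more sweep. Each coordinate of $\beta$ is sampled only when a stored weight reads it, conditionally on its previously sampled value. A window therefore costs $O(S\ell^2)$ operations, and there are $N=O(\ell^3(1+T\Lambda))$ windows. \qed

\section{Parallel Implementation}\label{app:parallel}

We prove Theorem~\ref{thm:parallel} by solving step 3 with a fixed-point iteration, as is done for ODEs in~\cite{lsv}.

\paragraph{A contraction.}
For $b\in[-1,1]$, let $\Phi_b$ be the distribution function of the density $\gamma(u)(1+bu\mathbf 1_{|u|\le K/2}/K)$. This density is at least $\gamma(u)/2$, and $|\partial_b\Phi_b(u)|\le\gamma(u)/K$. Hence $|\partial_b\Phi_b^{-1}|\le2/K\le1$.

With independent uniform variables $\omega_k$, step 3 has the same law as the solution of the triangular system
\[
u_k=\Phi_{b_k}^{-1}(\omega_k),\qquad b_k=\bar\phi_{j_k}(y_k+\mathrm i\eta_k/K,\,t_k),\qquad y=y^0+Eu .
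\]
Here $y^0$ does not depend on $u$, and $E_{rk}=s_k\mathbf 1_{k<r}W_{j_r}v_{j_k}$. As in Lemma~\ref{lem}, $\|E\|\le3Kh\ell^2\|V\|\|W\|\le1/8$. Cauchy's estimate on polydiscs of radius $1/2$ shows that $b_k$ is $2$-Lipschitz in $y_k$. The system is therefore a fixed-point equation for a map that contracts Euclidean distance by a factor $1/4$.

Start from $u_k=\Phi_0^{-1}(\omega_k)$, which is within $1$ of the solution in every coordinate. Iterate $\ell$ times, inverting $\Phi_b$ by $O(\ell)$ bisections to accuracy $4^{-\ell}$. The error in $u$ is then $O(\sqrt n\,4^{-\ell})$. Since $\|G\|\le1/2$, the error in $x^+$ is $O(\sqrt{hn}\,4^{-\ell})$.

\paragraph{Total variation.}
Add independent $\Nor(0,he^{-3\ell/2}I)$ noise to the output of each window. After this, the iterated and exact versions differ in total variation by $O(\sqrt n\,4^{-\ell}e^{3\ell/4})=O(\sqrt n\,e^{-\ell/2})$. The extra noise changes the kernel $P_{0,h_-}Q_\varrho$ by $O(de^{-\ell/2})$, because it multiplies the variance $\varrho$ by $1+e^{-\ell/2}$. The error per window is thus $O(S\ell e^{-\ell/2})$, and the global bound of Appendix~\ref{app:main} still holds.

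\paragraph{Work and span.}
For each coordinate, sort the firings that read or write it. These lists have total length $O(S\ell)$. Products with $G$, $G^\top$ and $E$ reduce to prefix sums along the lists and to sums over the stored entries of each unit. The required values of $\beta$ are obtained from prefix sums of Gaussian increments. Each of these tasks has work $S\ell^{O(1)}$ and span $\ell^{O(1)}$, and a window needs $O(\ell)$ of them. \qed

\section{Lower Bounds for Whole-Drift Algorithms}\label{app:blackbox}

We prove Theorem~\ref{thm:blackbox} for large $d$. In each part the drift depends on $a\in\{0,1\}$ and on a hidden location. The law of $x(1)$ reveals $a$ with error probability below $1/100$. The outputs of the algorithm for $a=0$ and $a=1$ must then differ by at least $3/4$ in total variation, also when the location is random.

\paragraph{Time-dependent drift.}
Split $[0,1]$ into $n=\lfloor\sqrt d/10\rfloor$ equal intervals, and let $J$ be a uniformly random one. Take $d$ units with $W_j=0$, $v_j=e_1/\sqrt d$ and $\phi_j=a\mathbf 1_{t\in J}$. Then $x_1(1)$ is Gaussian with variance $1$ and mean $a\sqrt d/n\ge10a$.

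The runs with $a=0$ and $a=1$ coincide until a query falls in $J$. When $a=0$ the queries are independent of $J$, so this has probability at most $M/n$. Hence $M\ge3n/4$.

\paragraph{Time-independent drift.}
Put $r=\lceil20\sqrt d\rceil$ and $c=\sqrt{d/r}$, so that $c$ is of order $d^{1/4}$. Let $s$ be uniform on $[c/4,3c/4]$. Take $d$ units with $W_j=0$, $v_j=e_1/\sqrt d$ and $\phi_j=1$. Take $r$ further units with $W_j=e_1^\top/\sqrt r$, $v_j=e_2/\sqrt r$ and $\phi_j(z)=a\,e^{-1-(z-s)^2}$. Then Assumption~\ref{ass} holds, $\|V\|=\|W\|=1$, and
\[
f(x)=\sqrt d\,e_1+a\sqrt r\,e^{-1-(x_1/\sqrt r-s)^2}e_2 .
\]
Uniformly on $[0,1]$ we have $x_1(t)/\sqrt r=ct+o(1)$ in probability. Therefore
\[
x_2(1)=w_2(1)+a\,\frac{\sqrt{\pi r}}{e\,c}\,(1+o(1)),\qquad\frac{\sqrt{\pi r}}{e\,c}\to\frac{20\sqrt\pi}{e}>13 .
\]
At a query with $|x_1/\sqrt r-s|>\log d$, the two drifts differ by at most $\sqrt r\,e^{-\log^2d}\le d^{-C}$. The oracle may then return the value for $a=0$ in both cases. So the two runs coincide except with probability $4M\log d/c$, which gives $M=\Omega(c/\log d)$. \qed

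\section{Two Hidden Layers}\label{app:depth}

We prove Theorem~\ref{thm:depth}. As in the Forrelation problem~\cite{aa}, we hide information in a Hadamard transform.

\paragraph{The instances.}
Fix a multiple $k$ of $4$ with $2/k<\alpha$. Let $\mu_\pm$ be the law of a sum of $k$ independent uniform signs, conditioned on their product being $\pm1$. Both laws have mean zero. For smooth $F$,
\begin{equation}\label{eq:diff}
\E_{\mu_+}F-\E_{\mu_-}F=2\,\E F^{(k)}(U_1+\dots+U_k),
\end{equation}
where the $U_i$ are independent and uniform on $[-1,1]$. This follows by applying $\frac12(F(x+1)-F(x-1))=\E F'(x+U_1)$ once for each sign.

Let $H$ be the orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$. Let $W=0$, let $V=d^{-1/2}e_1\mathbf 1^\top$, and put $R=4k\sqrt{\log d}$. A \emph{vector of type $\pm$} is
\[
\chi=(H^\top u+g)/R,\qquad u\sim\mu_\pm^{\otimes d},\quad g\sim\Nor(0,I),
\]
with $u$ and $g$ independent. The coordinates of $H\chi=(u+Hg)/R$ are independent. So $Z=d^{-1/2}\sum_i\cos((H\chi)_i)$ has variance at most $1$. By \eqref{eq:diff}, its means under the two types differ by $\sqrt d\,\Delta$, where
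\[
\Delta=2e^{-1/(2R^2)}\sin^k(1/R)\ge c_k(\log d)^{-k/2}.
\]
Here and below $c_k>0$ depends only on $k$.

Split $[0,1]$ into $n=\lfloor\sqrt d\,\Delta/20\rfloor$ equal slots. In each slot, let $\phi(\cdot,t)$ be a constant vector $\chi$, drawn independently for different slots. Under the null hypothesis every slot has type $+$. Under the alternative, one uniformly random slot has type $-$. By Hoeffding's bound, all entries lie in $[-1,1]$ with probability $1-o(1)$, and then Assumption~\ref{ass} holds.

The coordinate $x_1(1)$ is $w_1(1)$ plus the average of $Z$ over the slots. It has variance at most $2$, and its means under the two hypotheses differ by at least $20$. By Chebyshev's inequality, thresholding the output of the algorithm identifies the hypothesis with error probability at most $0.02+0.1+o(1)$.

\paragraph{Reduction to one slot.}
Suppose the algorithm makes at most $M$ evaluations, and put $M_1=\lceil10M/n\rceil$. If $M_1>d$, then $M\ge nd/10$ and we are done.

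Otherwise, given a vector of unknown type, place it in a uniformly random slot and generate the other slots with type $+$. Run the algorithm. Answer ``$-$'' if it tries to evaluate the chosen slot more than $M_1$ times, and otherwise use the threshold test.

Under type $+$, the chosen slot is independent of the run. By Markov's inequality, the limit is then exceeded with probability at most $1/10$. We obtain a test that reads at most $M_1$ coordinates of $\chi$, and whose acceptance probabilities under the two types differ by at least $1/2$. We may assume that it reads exactly $M_1$ distinct coordinates.

\paragraph{One slot.}
Change the law of $u_i$ from $\mu_+$ to $\mu_-$, one index $i$ at a time. Condition on the other coordinates of $u$, and let $F(r)$ be the acceptance probability when $u_i=r\in\R$. Put $\nu=M_1/d$.

Relative to $r=0$, the likelihood ratio of the answers is $\exp(rY-r^2\nu/2)$. Here $Y=\sum_aH_{ia}g_a$, with $g$ the noise of the run with $r=0$ and the sum taken over the coordinates read. However adaptively these coordinates are chosen, each new term is conditionally $\Nor(0,1/d)$. So $Y\sim\Nor(0,\nu)$ when $r=0$, and $Y\sim\Nor(r\nu,\nu)$ under the tilted law.

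Differentiating the likelihood ratio $k$ times in $r$ multiplies it by $\nu^{k/2}\mathrm{He}_k((Y-r\nu)/\sqrt\nu)$. The Hermite polynomial $\mathrm{He}_k$ has Gaussian second moment $k!$, so $|F^{(k)}|\le\sqrt{k!}\,\nu^{k/2}$. Summing \eqref{eq:diff} over the $d$ indices gives
\[
\tfrac12\le2\sqrt{k!}\;d\,(M_1/d)^{k/2}.
\]
Thus $M_1\ge c_kd^{1-2/k}$, and for large $d$,
\[
M\ge\frac{n(M_1-1)}{10}\ge c_k\,d^{3/2-2/k}(\log d)^{-k/2}\ge d^{3/2-\alpha}.
\]
\qed

\end{document}
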